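# LOCALIZED ORTHONORMAL BASES FOR ARBITRARY COVARIANCES, WITH APPLICATIONS TO NONSTATIONARY SIGNALS AND FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how well a real random vector can be decorrelated by an orthonormal basis with prescribed supports. The loss relative to the Karhunen-Loève transform is measured by the quadratic semicontrast. For every covariance and every family of windows whose squares sum to one, we construct an orthonormal basis with the supports of these windows. Its loss is at most an absolute constant times that of any tight frame built on them, whatever the dimension, geometry and overlap. For fields whose squared covariances have a bounded second spatial moment, cubes of side $L$ therefore give a loss $O(L^{-2})$ per sample, without stationarity. This rate is optimal. When no sample lies in more than two supports, a semidefinite program yields a basis within a factor 2 of the best one. For time series, explicit bounds are also obtained for the coding gain and entropy criteria.

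## 1. INTRODUCTION

Let $\mathbf y$ be a vector of $N$ real random variables with covariance matrix $R$. Its coefficients in an orthonormal basis $H=(h_1,\dots,h_N)$ have variances $h_i^TRh_i$. Moreau and Pesquet [1] measure their decorrelation by a *semicontrast* $\sum_i f(h_i^TRh_i)$, with $f$ strictly convex. The Karhunen-Loève basis maximizes it, so the *loss* of $H$ is

$$\Delta_f(H)\triangleq\operatorname{tr}f(R)-\sum_i f(h_i^TRh_i).\tag{1}$$

The choice $f(z)=z\log z$ gives the entropy criterion of [2]. The choice $f=-\log$ gives the coding gain criterion, and $\Delta_f$ is then twice the mutual information of the coefficients if $\mathbf y$ is Gaussian. For $f(z)=z^2$ we drop the subscript:

$$\Delta(H)=\sum_{i\ne k}(h_i^TRh_k)^2=\sum_i\|Rh_i-(h_i^TRh_i)h_i\|^2.\tag{2}$$

If $f$ is $C^2$ on the interval spanned by the eigenvalues of $R$, Taylor's formula gives $\Delta_f\le\frac12(\max f'')\Delta$. A bound on (2) thus controls all smooth semicontrasts at once.

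Karhunen-Loève vectors need not be localized. In [1], localization is obtained by searching a dictionary of wavelet packets or local cosines, at an unquantified cost in decorrelation. We ask what localization itself costs, when all orthonormal bases with the required supports are allowed.

**Definition 1** Let *patches* $\Omega_1,\dots,\Omega_J$ cover $\{1,\dots,N\}$. A family of vectors is *localized* if each vector is supported in one patch. *Windows* are functions $w_j\ge0$, vanishing outside $\Omega_j$, such that $\sum_jw_j(n)^2=1$ for all $n$. With $w(n)=(w_1(n),\dots,w_J(n))$, their *cost* is

$$\mathcal E\triangleq\sum_{m,n}R_{mn}^2\,\|w(m)-w(n)\|^2.\tag{3}$$

Our main result is the following.

**Theorem 1** There is an absolute constant $K$ such that, for every real symmetric $R$ and every family of windows, some localized orthonormal basis $H$ of $\mathbb R^N$ satisfies $\Delta(H)\le K\mathcal E$.

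The basis depends on $R$. It is obtained by eigendecompositions and random rank-one updates. We have not tried to optimize $K$. Section 3 shows that every tight frame built on the same windows loses at least $\mathcal E/2$, so redundancy can gain only a constant factor.

The classical way to make overlapping windows orthogonal is the folding used for local cosines and lapped transforms [3, 4]. It relies on reflections and suits locally stationary signals [5].

For general covariances, the closest work concerns almost commuting matrices, here $R$ and $\operatorname{diag}(1,\dots,N)$. The theorem of Kachkovskiy and Safarov [6], with the projection method of [7, 8], yields compactly supported complex bases for time series when the commutator is bounded in operator norm. A real version without a rate is given in [9]. For the normalized Hilbert-Schmidt norm, which corresponds to (2), the exponent $1/4$ of [10] was improved to $1/3$ by Bansil and Kachkovskiy [11]. That exponent corresponds to the $1/L$ loss of block transforms. Theorem 1 needs neither an operator norm bound nor a one-dimensional geometry.

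Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $[A,B]=AB-BA$, and $A_{\mathcal V}$ is the compression of $A$ to a subspace $\mathcal V$.

## 2. LOCALIZATION MEASURES

### 2.1. Measuring overlap

Let $\mathbb S$ be the set of unit vectors of $\mathbb R^J$ with nonnegative coordinates.

**Definition 2** A *labelled basis* is an orthonormal basis $(b_n)$ of $\mathbb R^N$ with labels $w(n)\in\mathbb S$, such that $b_n$ is supported in $\Omega_j$ whenever $w_j(n)>0$. The *type* of $n$ is $\{j:w_j(n)>0\}$. The *order* is the largest size of a type. The *cost* is (3), with $R_{mn}=b_m^TRb_n$.

Entries of $R$ are always taken in the current labelled basis. The span of the $b_n$ of type $\sigma$ is denoted by $\mathcal H_\sigma$. All its vectors are supported in $\bigcap_{j\in\sigma}\Omega_j$.

Windows label the canonical basis. We lower the order to three, then to two, and finally produce a localized basis. Each step multiplies the cost by at most an absolute constant.

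### 2.2. Reducing to triple overlaps

The first step combines random projection onto a skeleton, as in [12], with exponential clocks, as in [13].

**Proposition 1** A labelled basis of cost $\mathcal E$ can be relabelled to have order at most three and cost at most $257\,\mathcal E$.

*Proof.* Add zero coordinates so that $J\ge4$. Let $\xi_j$ be independent exponential variables of mean one. For $v\in\mathbb S$, put $x_j=v_j^2/\xi_j$, and let $x_{(1)}\ge x_{(2)}\ge\cdots$ be the ordered values. Set

$$z_j=(x_j-x_{(4)})_+,\qquad \Pi(v)=z/\|z\|.$$

Almost surely, $\Pi(v)$ is defined and has at most three nonzero coordinates, all in the support of $v$. It suffices to prove that

$$\mathsf E\|\Pi(v)-\Pi(v')\|^2\le257\,\|v-v'\|^2.\tag{4}$$

Fix $j$ with $v_j>0$, and let $\mathcal A_j$ be the event that $x_j$ is among the four largest values. We first show that

$$\mathsf E\Big[\mathbf 1_{\mathcal A_j}\frac{x_j^2}{(x_{(1)}-x_{(4)})^2}\Big]\le13\,v_j^2.\tag{5}$$

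The times $T_l=1/x_l$ are independent exponentials with rates $v_l^2$. Their minimum $\tau$ is exponential of mean one and independent of the winning index. Given both, the other residual times $T_l-\tau$ are independent exponentials with the same rates. The $k$-th smallest of any subfamily of residuals stochastically dominates a Gamma variable $\Gamma_k$ of shape $k$ and unit scale. If $G\in(0,\infty]$ is the third smallest residual, then

$$\frac{x_j}{x_{(1)}-x_{(4)}}=\frac{\tau}{T_j}\Big(1+\frac\tau G\Big).$$

Index $j$ wins with probability $v_j^2$. Since $\mathsf E\Gamma_3^{-1}=\mathsf E\Gamma_3^{-2}=\frac12$ and $\mathsf E\tau^2=2$, this case contributes at most $3v_j^2$.

Suppose another index wins. Let $s=T_j-\tau$, and let $G'$ be the second smallest of the remaining residuals. On $\mathcal A_j$ we have $G\ge\max(s,G')$, so the squared ratio is at most

$$\frac{2\tau^2}{(\tau+s)^2}+\frac{2\tau^2}{\max(s,G')^2}.$$

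The density of $s$ is at most $v_j^2$, so integration in $s$ gives at most $v_j^2(2\tau+4\tau^2/G')$. As $\mathsf E\Gamma_2^{-1}=1$, its mean is at most $10v_j^2$. This proves (5).

Now let $v(t)$, $0\le t\le1$, follow the great circle from $v$ to $v'$ at constant speed $\vartheta\le\pi/2$. For fixed $t\in(0,1)$, the positive $x_j$ are almost surely distinct. Summing over their indices, we have

$$\|\dot z\|^2\le4\sum_j\mathbf 1_{\mathcal A_j}\dot x_j^2,\qquad \dot x_j=\frac{2x_j\dot v_j}{v_j},\qquad\|z\|\ge x_{(1)}-x_{(4)}.$$

By (5), $\mathsf E(\|\dot z\|^2/\|z\|^2)\le208\,\vartheta^2$. The path $z/\max(\|z\|,\varepsilon)$ is Lipschitz, with speed at most $\|\dot z\|/\|z\|$. Integrate along it, apply the Cauchy-Schwarz inequality and Fubini's theorem, and let $\varepsilon\to0$. The left side of (4) is then at most $208\,\vartheta^2$. Since $\vartheta^2\le\frac{\pi^2}{8}\|v-v'\|^2$, (4) follows. ∎

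### 2.3. Reducing to double overlaps

The preceding argument cannot reach order two, because $\mathsf E\Gamma_2^{-2}=\infty$. We now change the basis as well as the labels. The next construction uses the Halmos unitary dilation and Aleksandrov-Clark averaging over rank-one perturbations [14]. Its commutator estimate depends on $A$ being real.

**Proposition 2** Let $A$ be real symmetric. Let $T=\operatorname{diag}(t_n)$ and $S=\operatorname{diag}(s_n)$, where $t_n\in\mathbb C$, $s_n\ge0$ and $|t_n|^2+s_n^2=1$. There is a random unitary matrix $W=W^T$ such that $\mathsf EW^k=T^k$ for all $k\ge0$, and

$$\mathsf E\|[W,A]\|^2\le2\|[T,A]\|^2+2\|[S,A]\|^2.\tag{6}$$

*Proof.* Start with

$$U=\begin{pmatrix}T&S\\S&-\bar T\end{pmatrix},\qquad \tilde A=A\oplus A.$$

The matrix $U$ is symmetric and unitary, and $\|[U,\tilde A]\|^2$ is the right side of (6). Diagonalize the second copy of $A$ by a real orthogonal change of the auxiliary coordinates. We remove these coordinates one at a time.

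At a given step, write

$$U=\begin{pmatrix}V&x\\x^T&t\end{pmatrix},\qquad\tilde A=B\oplus r,$$

with $t$ and $r$ scalar. If $|t|=1$, then $x=0$ and we put $c=0$. Otherwise put $c=\zeta/(1-\zeta t)$, where $\zeta$ is a new uniform variable on the unit circle. Replace $(U,\tilde A)$ by $(U',B)$, where

$$U'=V+c\,xx^T.$$

This matrix is symmetric. It is clearly unitary if $|t|=1$. Otherwise, for any vector $a$ and $\eta=c\,x^Ta$, we have $U(a,\eta)=(U'a,\eta/\zeta)$. Hence $\|U'a\|=\|a\|$, and $U'$ is unitary.

Subtracting $rI$ from $\tilde A$ changes no commutator, so assume $r=0$. Then

$$\|[U,\tilde A]\|^2=2\operatorname{tr}B^2-2\operatorname{tr}(BVBV^*).$$

Since $\mathsf Ec=0$, the expectation over this step is

$$\mathsf E\|[U',B]\|^2=\|[U,\tilde A]\|^2-2\,\mathsf E|c|^2\,(x^*Bx)(x^TB\bar x).$$

As $B$ is real symmetric, the last two factors are the same real number. The expected squared commutator therefore never increases, which proves (6) for the final matrix $W$.

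Finally, the block of $U'$ on the original coordinates is holomorphic in $\zeta$ near the closed unit disc. At $\zeta=0$ it equals the corresponding block of $U$. By the mean value property, each power of this block is a martingale. Thus $\mathsf EW^k=T^k$. ∎

**Proposition 3** There is an absolute constant $K_1$ such that a labelled basis of order at most three and cost $\mathcal E$ can be replaced by one of order at most two and cost at most $K_1\mathcal E$.

*Proof.* The labels supported in a given triple form a closed octant of a sphere. By stretching arcs from its centre, fix a bi-Lipschitz homeomorphism $\phi$ from the octant onto the hemisphere

$$\{(t,s)\in\mathbb C\times\mathbb R_+:|t|^2+s^2=1\}.$$

It sends the boundary onto the equator. Let the absolute constant $\Lambda$ bound the Lipschitz constants of $\phi$ and $\phi^{-1}$.

For each type $\sigma$ of size three, independently, apply Proposition 2 to $A=R_{\mathcal H_\sigma}$ and $(t_n,s_n)=\phi(w(n))$. The real and imaginary parts of the resulting $W_\sigma$ are commuting real symmetric matrices. Hence $W_\sigma$ has a real orthonormal eigenbasis of $\mathcal H_\sigma$. Give an eigenvector with eigenvalue $\lambda$ the label $\gamma(\lambda)=\phi^{-1}(\lambda,0)$, on the boundary of the octant of $\sigma$. Leave the other types unchanged. This is a labelled basis of order at most two.

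By (6), the expected cost within each $\mathcal H_\sigma$ is at most $2\Lambda^4$ times its former value.

To treat two different spaces, introduce independent variables $X_n$. If $n$ has a type of size three, let $X_n=\gamma(\lambda_n)$, where $\lambda_n$ has the Poisson law on the circle with moments $t_n^k$, $k\ge0$. Otherwise let $X_n=w(n)$. Let $Q_{\sigma,j}$ be the operator on $\mathcal H_\sigma$ that multiplies each new basis vector by the $j$-th coordinate of its label. For triples, $Q_{\sigma,j}=\gamma_j(W_\sigma)$. The moment identities and trigonometric approximation give

$$\mathsf EQ_{\sigma,j}=\operatorname{diag}(\mathsf EX_{n,j})$$

in the old basis. If $R_{\sigma\sigma'}$ is the block of $R$ between distinct types, the new cost of this block is

$$2\|R_{\sigma\sigma'}\|^2-2\sum_j\operatorname{tr}(Q_{\sigma,j}R_{\sigma\sigma'}Q_{\sigma',j}R_{\sigma'\sigma}).$$

By independence, its mean is $\sum R_{mn}^2\,\mathsf E\|X_m-X_n\|^2$, summed over $m$ of type $\sigma$ and $n$ of type $\sigma'$.

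Suppose $|\sigma'|=3$. Since $\mathsf E|\lambda_n-t_n|^2=s_n^2$, we have

$$\mathsf E\|X_n-w(n)\|^2\le2\Lambda^2s_n^2.$$

Some $j\in\sigma'$ satisfies $w_j(m)=0$. The unit vector closest to $w(n)$ with zero $j$-th coordinate lies on the boundary of the octant of $\sigma'$. Consequently $s_n\le\Lambda\|w(m)-w(n)\|$. The same reasoning applies to $m$ if $|\sigma|=3$. In all cases, the triangle inequality gives

$$\mathsf E\|X_m-X_n\|^2\le(1+2\sqrt2\,\Lambda^2)^2\|w(m)-w(n)\|^2.$$

We may therefore take $K_1=(1+2\sqrt2\,\Lambda^2)^2$. ∎

### 2.4. Removing the redundancy

The last step extends to a larger class of semicontrasts. Call $f$ *admissible* if, on $(0,\infty)$,

$$f(z)=c_0+c_1z+c_2z^2+\int_{[0,\infty)}\Big(\frac{z-1}{1+s}-\log\frac{z+s}{1+s}\Big)d\mu(s),\tag{7}$$

where $c_2\ge0$, $\mu\ge0$ and $\int(1+s)^{-2}d\mu<\infty$. Examples are $z^2$, $-\log z$ (unit mass at zero) and $z\log z$ (Lebesgue measure).

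**Definition 3** Let $A$ be symmetric on an orthogonal sum $\bigoplus_\sigma\mathcal G_\sigma$, indexed by sets of one or two patch indices. A *folding* is a choice of orthogonal splittings $\mathcal G_\sigma=\bigoplus_{j\in\sigma}\mathcal G_{\sigma,j}$. With $\mathcal L_j=\bigoplus_{\sigma\ni j}\mathcal G_{\sigma,j}$, its *loss* is

$$\operatorname{tr}f(A)-\sum_j\operatorname{tr}f(A_{\mathcal L_j}).$$

If $A=R$ and $\mathcal G_\sigma=\mathcal H_\sigma$, diagonalizing each $R_{\mathcal L_j}$ gives a localized orthonormal basis with this loss.

**Proposition 4** Suppose $f(z)=z^2$, or $f$ is admissible and $A$ is positive definite. Let $e\in\mathcal G_{\{i,j\}}$ be a unit eigenvector of $A$. Any folding yields a folding for $A_{e^\perp}$ with no greater loss, in which $\mathcal G_{\{i,j\}}$ is replaced by $\mathcal G_{\{i,j\}}\cap e^\perp$.

*Proof.* If $e$ lies in $\mathcal G_{\{i,j\},i}$ or $\mathcal G_{\{i,j\},j}$, deleting it leaves the loss unchanged. Otherwise write

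$$e=\sqrt p\,u_i+\sqrt{1-p}\,u_j,\qquad u=\sqrt{1-p}\,u_i-\sqrt p\,u_j,$$

with $u_i,u_j$ unit vectors in these two spaces. Replace $(u_i,u_j)$ by $(e,u)$ with probability $p$, and by $(u,e)$ otherwise.

Write $\mathcal L_i=\mathcal M\oplus\mathbb Ru_i$, so that $\mathcal M$ is orthogonal to $e$ and $u$. Let $Ae=re$ and $\rho=u^TAu$, and let $b$ be the projection of $Au$ on $\mathcal M$. Since $u_i=\sqrt p\,e+\sqrt{1-p}\,u$, the old compression and its two replacements are

$$C=\begin{pmatrix}A_{\mathcal M}&\sqrt{1-p}\,b\\\sqrt{1-p}\,b^T&pr+(1-p)\rho\end{pmatrix},\quad C_1=\begin{pmatrix}A_{\mathcal M}&0\\0&r\end{pmatrix},\quad C_2=\begin{pmatrix}A_{\mathcal M}&b\\b^T&\rho\end{pmatrix}.$$

The trace is preserved in mean, and $\operatorname{tr}C^2\le p\operatorname{tr}C_1^2+(1-p)\operatorname{tr}C_2^2$. The Schur complement formula also gives

$$\det(sI+C)=p\det(sI+C_1)+(1-p)\det(sI+C_2).\tag{8}$$

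By (7) and the concavity of the logarithm,

$$\operatorname{tr}f(C)\le p\operatorname{tr}f(C_1)+(1-p)\operatorname{tr}f(C_2).$$

The same argument applies to $\mathcal L_j$, which receives $e$ with probability $1-p$. The other spaces do not change. Hence one of the two outcomes has no greater loss, and in it we can delete $e$. ∎

This update is the one used to condition a determinantal measure [15]. Identity (8) is in the spirit of the expected characteristic polynomials of [16].

For $v,v'\in\mathbb S$, with the convention $0/0=0$, define

$$\delta(v,v')\triangleq\sum_j\frac{(v_j^2-v_j'^2)^2}{v_j^2+v_j'^2},\qquad\mathcal E^*\triangleq\sum_{m,n}R_{mn}^2\,\delta(w(m),w(n)).$$

Termwise comparison gives $\|v-v'\|^2\le\delta(v,v')\le2\|v-v'\|^2$, so $\mathcal E\le\mathcal E^*\le2\mathcal E$.

**Proposition 5** A labelled basis of order at most two yields a localized orthonormal basis with $\Delta(H)\le\mathcal E^*$.

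*Proof.* For each $n$ of type $\{i,j\}$, $i<j$, adjoin a new orthonormal coordinate $b_n'$. Assign

$$w_i(n)b_n+w_j(n)b_n'\ \text{ to }\mathcal L_i,\qquad w_j(n)b_n-w_i(n)b_n'\ \text{ to }\mathcal L_j.$$

Assign vectors of type $\{j\}$ directly to $\mathcal L_j$. This defines a folding for $A=R\oplus R'$, where the symmetric matrix $R'$, chosen below, has no entries between different types. Its quadratic loss is a sum over ordered pairs $(m,n)$.

If the types of $m$ and $n$ share at most one index, the pair contributes

$$R_{mn}^2\big(1-\langle w(m),w(n)\rangle^2\big)\le R_{mn}^2\|w(m)-w(n)\|^2\le R_{mn}^2\,\delta(w(m),w(n)).$$

Otherwise both have the same type $\{i,j\}$. Put

$$x=w_i(m)^2,\quad y=w_i(n)^2,\quad \kappa=x+y-2xy>0,\quad \beta=2\sqrt{xy(1-x)(1-y)}.$$

The contribution is $\kappa(R_{mn}^2+R_{mn}'^2)-2\beta R_{mn}R'_{mn}$. Choose $R'_{mn}=\beta R_{mn}/\kappa$. Since $\kappa^2-\beta^2=(x-y)^2$ and $2\kappa\ge(x+y)(2-x-y)$, the contribution becomes

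$$R_{mn}^2\frac{(x-y)^2}{\kappa}\le R_{mn}^2\frac{2(x-y)^2}{(x+y)(2-x-y)}=R_{mn}^2\,\delta(w(m),w(n)).$$

The loss is thus at most $\mathcal E^*$. Diagonalize each block of $R'$ and remove its eigenvectors one by one using Proposition 4. What remains is a folding for $R$ with $\mathcal G_\sigma=\mathcal H_\sigma$. ∎

*Proof of Theorem 1.* Apply Propositions 1, 3 and 5 in turn. This gives $K=514K_1$. ∎

## 3. APPLICATIONS TO THE SEARCH FOR LOCALIZED BASES

### 3.1. Connections between redundant and orthonormal representations

A *tight frame* is a finite family of nonzero real vectors with $\sum_\alpha v_\alpha v_\alpha^T=I$. Extending (2), its loss is

$$\sum_\alpha\|Rv_\alpha-d_\alpha v_\alpha\|^2,\qquad d_\alpha=v_\alpha^TRv_\alpha/\|v_\alpha\|^2.$$

If the frame is localized, assign each vector to a patch containing its support. Let $E_j,Y_j,Z_j$ be the sums of $v_\alpha v_\alpha^T$ over patch $j$, with weights $1,d_\alpha,d_\alpha^2$ respectively. The frame is *built on the windows* if $E_j=\operatorname{diag}(w_j^2)$. This is the case when the signal is multiplied by each window and then analyzed in any orthonormal basis of the patch.

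Every localized tight frame gives a feasible point, with objective equal to its loss, of the semidefinite program

$$\text{minimize }\sum_j\operatorname{tr}(Z_j-2Y_jR+E_jR^2)\quad\text{subject to}\quad\sum_jE_j=I,\quad\begin{pmatrix}E_j&Y_j\\Y_j&Z_j\end{pmatrix}\succeq0.\tag{9}$$

Here $E_j,Y_j,Z_j$ are symmetric and supported in $\Omega_j\times\Omega_j$.

**Theorem 2**
(i) Every tight frame built on the windows has loss at least $\mathcal E/2$. The basis of Theorem 1 therefore loses at most $2K$ times as much as any such frame.

(ii) Suppose no sample belongs to more than two patches. Any feasible point of (9) with objective $\ell$ yields a localized orthonormal basis with $\Delta(H)\le2\ell$. In particular, the best localized orthonormal basis loses at most twice as much as any localized tight frame.

*Proof.* Suppose first that $E_jb_n=w_j(n)^2b_n$ for some labelled basis. We show that $\ell\ge\mathcal E^*/2$, which is a form of the quantum Cramér-Rao inequality [17].

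Fix $j$ and put $e_n=w_j(n)^2$. Factor the block matrix in (9), so that

$$E_j=F^TF,\qquad Y_j=F^TG=G^TF,\qquad Z_j=G^TG.$$

With $D=G-FR$, the $j$-th term of the objective is $\|D\|^2$, and $F^TD-D^TF=[R,E_j]$. Put $a_n=Fb_n/\sqrt{e_n}$, or $a_n=0$ if $e_n=0$. The nonzero $a_n$ are orthonormal. Taking the $(m,n)$ entry of the last identity and using the Cauchy-Schwarz inequality gives

$$\frac{(e_m-e_n)^2}{e_m+e_n}R_{mn}^2\le(a_m^TDb_n)^2+(a_n^TDb_m)^2.$$

By Bessel's inequality, the right side sums over $(m,n)$ to at most $2\|D\|^2$. Summing over $j$ proves the claim, and hence (i).

For (ii), group the samples according to the set of patches that contain them. Two samples from different groups share at most one patch. The constraint $\sum_jE_j=I$ then forces the corresponding entry of every $E_j$ to vanish. Within a group, the nonzero blocks are either $E_j=I$, or $E_i$ and $I-E_i$. They are thus simultaneously diagonalizable. This gives a labelled basis of order at most two, and Proposition 5 yields $\Delta(H)\le\mathcal E^*\le2\ell$. ∎

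The construction in (ii) is deterministic. It uses eigendecompositions and at most $N$ comparisons between the two outcomes of Proposition 4. It applies to lapped transforms on any segmentation, the patches being the unions of two consecutive segments.

The factor 2 cannot be lowered below $3/2$. Take $N=3$, patches $\{1,2\}$ and $\{2,3\}$, and $R$ tridiagonal with diagonal entries 2 and adjacent entries 1. A localized orthonormal basis contains, up to sign, the first or the last canonical vector, so its loss is at least 2. The tight frame $(1/\sqrt2,\pm\frac12,0)$, $(0,\pm\frac12,1/\sqrt2)$ has loss $4/3$.

### 3.2. Decorrelating random fields

Let sample $n$ be observed at $x_n\in\mathbb R^d$. The locations may be irregular or repeated, so multichannel images and sensor arrays are included.

**Theorem 3** For every real covariance $R$ and every $L>0$, there is an orthonormal basis, each of whose vectors is supported on the samples in one cube of side $L$, such that

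$$\Delta(H)\le\frac{K\pi^2}{L^2}\sum_{m,n}\|x_m-x_n\|^2R_{mn}^2.$$

In particular, the constant does not depend on $d$.

*Proof.* For $k\in\mathbb Z$, let $g_k(x)=\cos(\pi x/L-k\pi/2)$ when $|x-kL/2|<L/2$, and $g_k(x)=0$ otherwise. The curve $g=(g_k)_k$ lies on the unit sphere and has speed $\pi/L$. Take

$$w(n)=g(x_{n,1})\otimes\cdots\otimes g(x_{n,d}).$$

For numbers $c_a\in[0,1]$, we have $1-\prod_ac_a\le\sum_a(1-c_a)$. Applying this to the inner products of the factors gives $\|w(m)-w(n)\|\le\pi\|x_m-x_n\|/L$. Theorem 1 concludes. ∎

### 3.3. Decorrelating time series

In one dimension, Proposition 4 gives an explicit constant for all admissible semicontrasts.

**Theorem 4** Let $R$ be real positive definite, $f$ admissible and $L\ge1$ an integer. There is an orthonormal basis, each of whose vectors is supported on at most $L$ consecutive samples, such that

$$\Delta_f(H)\le\frac{\pi^2}{L^2}\sum_{m,n}(m-n)^2\,\big|R_{mn}\,f'(R)_{mn}\big|.\tag{10}$$

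*Proof.* Let $M=\lfloor(L+1)/2\rfloor$, and let $(b_n)$ be the canonical basis. For $k\ge0$, define

$$\theta_k(n)=\tfrac\pi2\min\{1,(n/M-k)_+\}.$$

Fix $k$ and split $\mathbb R^N\oplus\mathbb R^N$ into

$$\mathcal L_1=\operatorname{span}\{\cos\theta_k(n)\,b_n+\sin\theta_k(n)\,b_n'\},\qquad\mathcal L_2=\mathcal L_1^\perp.$$

This is a folding for $R\oplus R$. The space $\mathcal G_{\{1\}}$ is spanned by the $b_n$ with $n\le kM$, and $\mathcal G_{\{2\}}$ by those with $n\ge(k+1)M$. The space $\mathcal G_{\{1,2\}}$ contains all the other coordinates, including every $b_n'$. Both compressions are represented by the matrix

$$R^{(k)}_{mn}=R_{mn}\cos(\theta_k(m)-\theta_k(n)).$$

Since $\operatorname{tr}f$ is convex, the loss is at most

$$2\operatorname{tr}\big(f'(R)(R-R^{(k)})\big)\le\ell_k\triangleq\sum_{m,n}(\theta_k(m)-\theta_k(n))^2\,|R_{mn}f'(R)_{mn}|.$$

For orthogonal subspaces of $\mathbb R^N$, write

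$$I(\mathcal V,\mathcal W)=\operatorname{tr}f(R_{\mathcal V\oplus\mathcal W})-\operatorname{tr}f(R_{\mathcal V})-\operatorname{tr}f(R_{\mathcal W}).$$

Removing the second copy of $R$ by Proposition 4 leaves a subspace $\mathcal P_k$ with $I(\mathcal P_k,\mathcal P_k^\perp)\le\ell_k$ and

$$\operatorname{span}\{b_n:n\le kM\}\subset\mathcal P_k\subset\operatorname{span}\{b_n:n<(k+1)M\}.$$

These subspaces increase to $\mathbb R^N$. Put $\mathcal P_{-1}=\{0\}$ and diagonalize the compression of $R$ to each $\mathcal P_k\ominus\mathcal P_{k-1}$. The resulting vectors have length at most $2M-1\le L$.

The quantity $I(\mathcal V,\mathcal W)$ is nondecreasing in $\mathcal W$. For $f(z)=z^2$, it is twice a sum of squared cross-covariances. For $f(z)=-\log(z+s)$, it is twice a Gaussian mutual information. The general case follows from (7). Telescoping now gives

$$\Delta_f(H)=\sum_{k\ge0}I(\mathcal P_k,\mathcal P_{k+1}\ominus\mathcal P_k)\le\sum_{k\ge0}\ell_k.$$

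Finally, $\sum_k|\theta_k(m)-\theta_k(n)|=\pi|m-n|/(2M)$ and $2M\ge L$, which proves (10). ∎

For instance, let $\mathbf y$ be a nondegenerate Gauss-Markov signal with arbitrary variances and successive correlation coefficients $\rho_n$. Then $R^{-1}$ is tridiagonal. Taking $f=-\log$ gives a transform of length $L$ whose coefficients have mutual information at most

$$\frac{\pi^2}{L^2}\sum_n\frac{\rho_n^2}{1-\rho_n^2}\quad\text{nats},$$

however rapidly the $\rho_n$ vary.

For $f(z)=z^2$, the bound (10) is $2\pi^2L^{-2}\sum_{m,n}(m-n)^2R_{mn}^2$. Our last example shows that the exponent is optimal, and that the best constant lies between $\pi^2$ and $2\pi^2$. We do not determine its exact value.

**Proposition 6** Let $y_n=a_n+a_{n-1}$, with $(a_n)$ white of unit variance, so that $\sum_{m,n}(m-n)^2R_{mn}^2=2(N-1)$. Let $\Delta_{N,L}$ be the least quadratic loss of an orthonormal basis whose vectors have length at most $L$. Then

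$$\liminf_{L\to\infty}\ \liminf_{N\to\infty}\frac{L^2\Delta_{N,L}}{2N}\ge\pi^2.$$

*Proof.* At most $2L$ basis vectors touch sample $1$ or $N$. For any other basis vector $h$, let $\langle\cdot\rangle$ denote integration against $|\hat h(\omega)|^2d\omega/2\pi$. Define $\omega_0\in[0,\pi]$ by $\cos\omega_0=\langle\cos\omega\rangle$. The contribution of $h$ to (2) is $V=\langle q^2\rangle$, where $q=2\cos\omega-2\cos\omega_0$. Moreover,

$$q^2=p_+p_-,\qquad p_\pm=2-2\cos(\omega\mp\omega_0).$$

Fix $\varepsilon>0$. Choose a real trigonometric polynomial $\psi$, of degree $D$, such that $|\psi|\le1$ and $\psi(\omega)\sin\omega\ge|\sin\omega|-\varepsilon$. By the Fejér-Riesz theorem,

$$\tfrac12(1\pm\psi)\,p_\mp|\hat h|^2=|\hat g_\pm|^2$$

for sequences $g_\pm$ of length at most $L+D+1$. The least eigenvalue of the second-difference matrix of that size is $\nu=2-2\cos(\pi/(L+D+2))$. After modulation, this gives $\int p_\pm|\hat g_\pm|^2\ge\nu\int|\hat g_\pm|^2$. Adding the two inequalities, we obtain

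$$V\ge\nu\big(2\sin^2\omega_0+2\sin\omega_0\,\langle\psi\sin\omega\rangle\big).$$

Now $\sin^2\omega_0\ge\langle\sin^2\omega\rangle$ and $\sin\omega_0|\sin\omega|\ge\sin^2\omega-|q|$. Therefore

$$V\ge\nu\big(4\langle\sin^2\omega\rangle-2\varepsilon-2\sqrt V\big).$$

Considering separately $V\le4\nu$ and $V>4\nu$, we may replace $2\sqrt V$ by $4\sqrt\nu$. Since $\sum_i|\hat h_i|^2=N$, summation gives

$$\Delta_{N,L}\ge\nu\big(2N-8L-N(2\varepsilon+4\sqrt\nu)\big).$$

Let $N\to\infty$, then $L\to\infty$, then $\varepsilon\to0$, and use $L^2\nu\to\pi^2$. ∎

On this signal, every transform on disjoint blocks of length at most $L$ loses at least $2(N/L-1)$, whereas Theorem 4 gives at most $4\pi^2N/L^2$.
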